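# A short proof of asymptotic normality for the kNN local linear estimator in the semi-functional partial linear model with responses missing at random

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give an elementary proof of the asymptotic normality theorem of Naceri et al. (2025) for the kNN local linear estimator in a semi-functional partial linear model with responses missing at random. Counting observations in a ball and an annulus bounds the smoothing weights, and one conditional moment computation gives the limit law. We keep the original small-ball and Hölder conditions, drop the entropy and symmetry conditions, and weaken the moment and rate conditions. We also correct the centering in the covariance and state two tacit hypotheses: the functional covariate lies in the set where the assumptions hold, and the response probability given that covariate is bounded below. The same weight bound gives the uniform almost complete rate for the nonparametric component. This second result uses higher moments, Lipschitz conditions and, for a discontinuous kernel, a regularity condition on balls.

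**Keywords:** functional data analysis; partial linear regression; missing at random data; kNN estimation; local linear estimation

**Mathematics Subject Classification:** 62G05, 62G08, 62G20

## 1. Introduction

Regression problems in functional data analysis [1] often involve a curve together with a few scalar covariates. For such data, Aneiros-Pérez and Vieu [2] proposed the semi-functional partial linear regression (SFPLR) model

$$Y=\mathbf X^T\beta+m(\xi)+\epsilon ,$$

in which the vector $\mathbf X$ acts linearly and the functional variable $\xi$ acts through an unknown operator $m$. Following Robinson [3] and Speckman [4], one estimates $\beta$ by smoothing $Y$ and $\mathbf X$ against $\xi$ and applying least squares to the residuals. Kernel weights were used in [2] and $k$ nearest neighbors (kNN) weights in [5]. The local linear weights of [6] were combined with a kNN bandwidth in [7].

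Responses missing at random (MAR) were treated in [8] for Euclidean covariates and in [9] for the SFPLR model with kernel weights. Naceri et al. [10] then considered kNN local linear weights. Their main result, Theorem 3.1, is the asymptotic normality of the estimator of $\beta$. Their Theorem 3.2 is a uniform rate for the estimator of $m$.

The only proof of that normality theorem known to us is the one in [10]. It rests on a consistency lemma, uniform in the location and in $k$, whose proof is left to the techniques of [11, 12]. It then treats the Gram matrix separately and splits the score into nine terms, which are handled with Abel's inequality and lemmas from [2, 7].

Our proof has two steps.

1. The local linear denominator is a sum of squares over pairs of observations. The pairs with one point in a small ball and the other in a surrounding annulus already make it large enough. Hence every weight is $O(1/k)$.
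2. Given the curves and the missingness indicators, the weights are constants, so the randomness of the bandwidth plays no further role. One bilinear estimate then handles both the Gram matrix and the score.

Apart from elementary moment inequalities, this uses only Chernoff's binomial bound, the law of large numbers and the central limit theorem. It needs no uniform consistency theorem and no limits of kernel moments. It also avoids the symmetry condition on the locating function, versions of which appear in [6, 10, 13]. We do need a regularly varying small-ball function, uniform over a set that carries $\xi$, and a response probability bounded below. Section 3.1 compares our hypotheses with those of [10], some of which require correction.

Several ingredients have precedents. Reducing a local polynomial estimator to three properties of its weights is standard [14, Section 1.6], and Gaïffas [15] proved nondegeneracy for regularly varying designs on the line. Second-moment and trace bounds for the smoother go back to [3, 4]. The closest model for our second step is the conditional analysis of series estimators by Donald and Newey [16] and Cattaneo, Jansson and Newey [17]. For the uniform rate we count neighbor sets, as do Kpotufe [18] and Jiang [19]. Our contribution is the ball and annulus bound, and the resulting reduction of the theorems of [10] to these classical computations.

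Section 2 defines the estimators, Section 3 contains the assumptions and results, and Section 4 concludes. The proofs are in the Appendix.

## 2. The model and its estimation

Let $(\mathcal F,d)$ be a semi-metric space, so that $d$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. Write $B(x,r)$ for its closed balls. Let $(Y_i,\mathbf X_i,\xi_i,\delta_i)$, $1\le i\le n$, be independent copies of $(Y,\mathbf X,\xi,\delta)\in\mathbb R\times\mathbb R^p\times\mathcal F\times\{0,1\}$, where $Y$ is observed only if $\delta=1$. We assume

$$Y=\mathbf X^T\beta+m(\xi)+\epsilon,\qquad \mathbb E(\epsilon\mid \mathbf X,\xi)=0,\qquad \mathbb P(\delta=1\mid Y,\mathbf X,\xi)=q(\mathbf X,\xi). \tag{2.1}$$

For $x\in\mathcal F$, let $H=H(x)$ be the $k$th smallest of the distances $d(\xi_i,x)$. Given a kernel $K$ and a locating function $\varrho$, put

$$a_i=\delta_iK\big(d(\xi_i,x)/H\big),\qquad \varrho_i=\varrho(\xi_i,x).$$

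The kNN local linear weights are

$$W_j(x)=\frac{a_j\sum_i a_i\varrho_i(\varrho_i-\varrho_j)}{D},\qquad D=\sum_{i,j}a_ia_j\varrho_i(\varrho_i-\varrho_j). \tag{2.2}$$

For any variable $U$, write $\widetilde U_i=U_i-\sum_jW_j(\xi_i)U_j$. The estimators of [10] are

$$\widehat\beta=\Big(\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\Big)^{-1}\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde Y_i,\qquad \widehat m(x)=\sum_jW_j(x)\big(Y_j-\mathbf X_j^T\widehat\beta\big). \tag{2.3}$$

They may be given any value when these expressions are undefined. With $Z=Y-\mathbf X^T\beta=m(\xi)+\epsilon$, linearity gives

$$\widehat\beta-\beta=\Big(\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\Big)^{-1}\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde Z_i. \tag{2.4}$$

## 3. Notations and assumptions

Set

$$\pi(x)=\mathbb P(\delta=1\mid\xi=x),\qquad m_1(x)=\frac{\mathbb E(\delta\mathbf X\mid\xi=x)}{\pi(x)},\qquad \eta=\mathbf X-m_1(\xi),$$

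$$\mathbf\Sigma=\mathbb E[\delta\,\eta\eta^T]=\mathbb E[q(\mathbf X,\xi)\eta\eta^T],\qquad \mathbf B=\mathbb E[\delta\epsilon^2\eta\eta^T]=\mathbb E[q(\mathbf X,\xi)\epsilon^2\eta\eta^T].$$

The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$, $k$ or $x$. A statement holds almost completely (a.co.) if it holds outside events whose probabilities are summable in $n$. We write $T_n=O_{a.co.}(\rho_n)$ if $|T_n|\le C\rho_n$ a.co. As usual, suprema over $x$ are taken to be measurable.

### 3.1. Technical assumptions

Fix $\mathcal S\subset\mathcal F$ and $h_0>0$.

**(H1)** $\mathbb P(\xi\in\mathcal S)=1$, and $\pi\ge\pi_0>0$ on $\mathcal S$.

**(H2)** There is a continuous, strictly increasing function $\phi$ with $\phi(0)=0$ such that

$$C_1\phi(r)\le\mathbb P(\xi\in B(x,r))\le C_2\phi(r)\qquad(x\in\mathcal S,\ 0<r\le h_0),$$

where $C_1,C_2>0$. For some $\upsilon>0$, we have $\phi(tr)/\phi(r)\to t^\upsilon$ as $r\to0$, for every $t\in(0,1)$ and hence for every $t>0$.

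**(H3)** $K$ is nonnegative and bounded, vanishes outside $[0,1/2]$, and is bounded away from zero on $[0,1/4]$.

**(H4)** $C_3\,d(y,x)\le|\varrho(y,x)|\le C_4\,d(y,x)$ for $x,y\in\mathcal S$, where $C_3,C_4>0$.

**(H5)** For some $\alpha>0$ and all $x,y\in\mathcal S$ with $d(x,y)\le h_0$,

$$|m(x)-m(y)|+\|m_1(x)-m_1(y)\|\le C\,d(x,y)^\alpha .$$

**(H6)** $\mathbb E(\|\mathbf X\|^2+Y^2\mid\xi)\le C$, the matrix $\mathbf B$ is finite, and $\mathbf\Sigma$ is invertible.

**(H7)** The integers $k_{1,n}\le k_{2,n}$ satisfy $\sqrt n/k_{1,n}\to0$ and $\sqrt n\,\phi^{-1}(k_{2,n}/n)^{2\alpha}\to0$.

The last assumption is used only for the nonparametric component.

**(H8)** For every $s\ge2$, $\mathbb E(\|\mathbf X\|^s+|Y|^s\mid\xi)$ is bounded, with a bound that may depend on $s$. The kernel is Lipschitz on $[0,1/2]$, and $|\varrho(y,x)-\varrho(y,x')|\le C\,d(x,x')$ on $\mathcal S$. Moreover, one of the following holds:

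- (a) $K(1/2)=0$;
- (b) the balls centered in $\mathcal S$ form a Vapnik–Chervonenkis (VC) class;
- (c) the maps $r\mapsto\mathbb P(\xi\in B(x,r))$, $x\in\mathcal S$, are uniformly Lipschitz on $[0,h_0]$.

**Comments on the assumptions:**

The labels (A1)–(A11) refer to [10]. We read them with constants uniform over $\mathcal S$ and with the usual convention that a kernel is nonnegative. Then (H2), (H3), (H4) and (H5) follow from (A2), (A5), (A7) and (A4), respectively, and (H6) follows from (A3) and (A11). Condition (H7) is weaker than the rate conditions

$$\sqrt n\log^2n/k_{1,n}\to0,\qquad \sqrt n\,\phi^{-1}(k_{2,n}/n)^{\alpha}\to0 \tag{3.1}$$

of [10, Theorem 3.1]. For normality we use neither the entropy conditions (A6) and (A10) nor the symmetry condition (A8). Four points need care.

*(i) Condition (H1) is used in [10] without being listed.* Lemma 5.1 there concerns points of $\mathcal S$ and is applied at every $\xi_i$. That lemma also needs control of $\pi$ from below. For instance, suppose that $\pi(x)\le e^{-1/d(x,x_0)}$ near some $x_0\in\mathcal S$. With probability tending to one, no neighbor of $x_0$ then has an observed response, and (2.2) reads $0/0$.

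*(ii) The centering must be normalized.* Our $m_1$ is the function in [10, Eq. (2.7)]. Section 3 of [10] omits the division by $\pi$, and we restore it, also in (A4) and (A11). This is necessary: adding a constant to $\mathbf X$ leaves $\widehat\beta$ unchanged, but in general changes the covariance computed from $\mathbf X-\mathbb E(\delta\mathbf X\mid\xi)$.

*(iii) Condition (A9) is contradictory as printed.* It requires both $\phi^{-1}(k_{2,n}/n)\to0$ and $\log n/\phi^{-1}(k_{1,n}/n)\to0$. We make no use of the second requirement.

*(iv) For kernels with a jump, the uniform rate uses a uniform reading of (A6).* The moment and Lipschitz parts of (H8) follow from (A3), (A5) and (A7), since $\varrho$ is antisymmetric in [10]. If $K(1/2)>0$, then (b) follows from (A5) and (A6), provided the center in the function class of (A6) ranges over $\mathcal S$.

To see this, let $Q$ be uniform on $N\ge8$ points shattered by the balls. The Varshamov–Gilbert bound [14, Lemma 2.9] gives at least $2^{N/8}$ subsets that differ pairwise in at least $N/8$ points. The corresponding kernel functions are $K(1/2)/\sqrt8$-separated in $L^2(Q)$, and their envelope is bounded. The entropy integral in (A6) is therefore at least $c\sqrt N$, which bounds $N$.

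Alternatively, (c) is the derivative bound (A2)(ii) imposed on the small-ball probabilities themselves. If $K(1/2)>0$ and neither (b) nor (c) holds, we do not claim the uniform rate. The normality theorem has no such restriction.

### 3.2. Main results

The first result is the normality theorem of [10], together with a linear representation.

**Theorem 3.1.** *Assume (2.1) and (H1)–(H7). For every deterministic sequence $k\in[k_{1,n},k_{2,n}]$,*

$$\sqrt n(\widehat\beta-\beta)=\mathbf\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\delta_i\eta_i\epsilon_i+o_P(1)\ \xrightarrow{\mathcal D}\ N(0,\mathbf\Sigma^{-1}\mathbf B\mathbf\Sigma^{-1}).$$

**Theorem 3.2.** *Assume (2.1) and (H1)–(H8). Then*

$$\sup_{k_{1,n}\le k\le k_{2,n}}\ \sup_{x\in\mathcal S}|\widehat m(x)-m(x)|=O_{a.co.}(\rho_n),\qquad \rho_n=\phi^{-1}\Big(\frac{k_{2,n}}n\Big)^\alpha+\sqrt{\frac{\log n}{k_{1,n}}}.$$

*If $\mathcal S$ is covered by $d_n$ balls of radius $r_n=O(\log n/n)$, then $\log n=O(\log d_n)$. The bound therefore also holds with $\log d_n$ in place of $\log n$, which is the rate stated in [10].*

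**Remark 3.1.** The exponent $2\alpha$ in (H7) matters. Put $h=\phi^{-1}(k/n)$. By (A.1) below, $m(\mathcal S)$ is covered by $O(n/k)$ intervals of length $O(h^\alpha)$. Under (3.1), their total length $O\big((\sqrt n/k)\sqrt n\,h^\alpha\big)$ tends to zero, so $m$ must be constant if $\mathcal S$ is connected. Condition (H7) has no such effect. For $\xi$ uniform on $[0,1]$, it allows every Lipschitz $m$ and every $k\sim n^\gamma$ with $1/2<\gamma<3/4$.

## 4. Conclusions

Under (H1)–(H7), the normality of $\widehat\beta$ depends on three facts about the weights: they sum to one, they are carried by fewer than $k$ nearby complete cases, and each is $O(1/k)$. Under (H8), the same facts and a union bound give the uniform rate for $\widehat m$. The estimators are those of [10], where their numerical behavior is studied. Theorem 3.2 covers a data-driven choice of $k$ in $[k_{1,n},k_{2,n}]$, while Theorem 3.1 concerns deterministic $k$.

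## Appendix

Throughout, $n$ is large, $k\in[k_{1,n},k_{2,n}]$ and $h=\phi^{-1}(k/n)$. By (H7), $k\ge\sqrt n$, and $h\to0$ uniformly in $k$. We discard the null event on which some $\xi_i\notin\mathcal S$. Let $\mathcal G=\sigma(\xi_i,\delta_i:i\le n)$, and write $\mathbb E_{\mathcal G}$ and $\mathbb P_{\mathcal G}$ for conditional expectation and probability.

Points of $\mathcal S$ at mutual distances greater than $r$ have disjoint balls of radius $r/2$. Taking a maximal such family, we see from (H2) that, for small $r$,

$$\mathcal S\ \text{contains an $r$-net with at most}\ \frac1{C_1\phi(r/2)}\ \text{points.} \tag{A.1}$$

**Lemma A.1.** *Under (H1)–(H4) and (H7), there are events $E_n\in\mathcal G$ with $\sum_n\mathbb P(E_n^c)<\infty$ on which, for all $x\in\mathcal S$ and all $k$,*

$$ch\le H\le Ch,\qquad D\ge ck^2h^2,\qquad \sum_jW_j(x)=1,\qquad \max_j|W_j(x)|\le C/k.$$

*Moreover, $W_j(x)=0$ unless $\delta_j=1$ and $d(\xi_j,x)\le H/2$, and there are fewer than $k$ such indices.*

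*Proof.* Let $N(x,r)$ be the number of $\xi_i$ in $B(x,r)$, and let $M(x,r)$ be the number of these with $\delta_i=1$. We first show that there are constants $0<c_0\le1\le C_0$ such that, for each fixed $t>0$, a.co.,

$$c_0t^\upsilon k\le M(x,th)\le N(x,th)\le C_0t^\upsilon k\qquad\text{for all }x\in\mathcal S\text{ and all }k. \tag{A.2}$$

For each $k$, take a $(th/2)$-net, which has $O(n)$ points by (A.1). Each $x$ has a net point $z$ with

$$B(z,th/2)\subset B(x,th)\subset B(z,2th).$$

The counts $M(z,th/2)$ and $N(z,2th)$ are binomial. Since $n\phi(sh)/k\to s^\upsilon$ uniformly in $k$ for each fixed $s$, their means lie between $\frac12\pi_0C_1(t/2)^\upsilon k$ and $2C_2(2t)^\upsilon k$. By Chernoff's bound, a binomial variable with mean $\mu$ leaves $[\mu/2,2\mu]$ with probability at most $2e^{-\mu/8}$. A union bound over $z$ and $k$ gives (A.2) outside an event of probability $O(n^2e^{-c\sqrt n})$, with $c_0$ and $C_0$ independent of $t$.

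Now fix $\lambda\in(0,1/4]$ so small that $C_0\lambda^\upsilon\le c_0/2$ and $C_4\lambda\le C_3/2$. Let $E_n$ be the intersection of the events just constructed for $t=\lambda^{-1},\lambda,\lambda^2,\lambda^3,\lambda^4$. On $E_n$ we have $N(x,\lambda h)<k\le N(x,h/\lambda)$, so $\lambda h<H\le h/\lambda$.

Consider the complete cases in a ball and in an annulus:

$$J_1=\{i:\delta_i=1,\ d(\xi_i,x)\le\lambda^4h\},\qquad J_2=\{j:\delta_j=1,\ \lambda^3h<d(\xi_j,x)\le\lambda^2h\}.$$

By (A.2),

$$|J_1|\ge c_0\lambda^{4\upsilon}k,\qquad |J_2|\ge(c_0\lambda^{2\upsilon}-C_0\lambda^{3\upsilon})k\ge\tfrac12c_0\lambda^{2\upsilon}k.$$

On both sets the argument of $K$ is at most $\lambda\le1/4$, so $a_i\ge c$. For $i\in J_1$ and $j\in J_2$, (H4) gives

$$|\varrho_i-\varrho_j|\ge C_3\lambda^3h-C_4\lambda^4h\ge\tfrac12C_3\lambda^3h.$$

Adding the terms $(i,j)$ and $(j,i)$ in the definition of $D$, we obtain

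$$D=\sum_{i<j}a_ia_j(\varrho_i-\varrho_j)^2\ \ge\ c\,|J_1||J_2|\,h^2\ \ge\ ck^2h^2.$$

Finally, $a_i\ne0$ requires $\delta_i=1$ and $d(\xi_i,x)\le H/2<H$. By the definition of $H$, this holds for fewer than $k$ indices, and for each of them $|\varrho_i|\le Ch$. The numerators in (2.2) are therefore at most $Ckh^2$ in absolute value, and they sum to $D$. □

Let $U$ be either $Z$ or a coordinate of $\mathbf X$. Define

$$f_U(x)=\mathbb E(\delta U\mid\xi=x)/\pi(x),\qquad u_i=\delta_i\big(U_i-f_U(\xi_i)\big).$$

For a coordinate of $\mathbf X$, these are the corresponding coordinates of $m_1$ and $\delta_i\eta_i$. By (2.1),

$$\mathbb E(\delta\epsilon\mid\mathbf X,\xi)=q(\mathbf X,\xi)\,\mathbb E(\epsilon\mid\mathbf X,\xi)=0, \tag{A.3}$$

so for $U=Z$ they are $m$ and $\delta_i\epsilon_i$. In every case $f_U$ satisfies the Hölder bound (H5). Since $f_U(\xi)=\mathbb E(U\mid\xi,\delta=1)$, the $u_i$ are independent and centered given $\mathcal G$, and

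$$\mathbb E_{\mathcal G}u_i^2\le\mathbb E(U_i^2\mid\xi_i)/\pi_0\le C.$$

**Lemma A.2.** *Assume (2.1) and (H1)–(H7), and let $k$ be deterministic. Let $U,V$ be two such variables, possibly equal, with centered versions $u_i,v_i$. Then*

$$\sum_i\delta_i\widetilde U_i\widetilde V_i=\sum_iu_iv_i+O_P(\Delta_n),\qquad \Delta_n=nh^{2\alpha}+n/k.$$

*Proof.* Work on $E_n$. The matrix $w_{ij}=\delta_iW_j(\xi_i)$ is $\mathcal G$-measurable. Since the weights sum to one and vanish on incomplete cases,

$$\delta_i\widetilde U_i=u_i+R_i^U,\qquad R_i^U=b_i-\sum_jw_{ij}u_j,\qquad b_i=\sum_jw_{ij}\big(f_U(\xi_i)-f_U(\xi_j)\big).$$

Lemma A.1 and (H5) give

$$\sum_ib_i^2\le Cnh^{2\alpha},\qquad \sum_{i,j}w_{ij}^2\le Cn/k,\qquad \sum_i|w_{ii}|\le Cn/k. \tag{A.4}$$

The error to be bounded is $\langle R^U,R^V\rangle+\langle R^U,v\rangle+\langle u,R^V\rangle$.

By (A.4), $\mathbb E_{\mathcal G}\|R^U\|^2\le C\Delta_n$, and likewise for $V$. The Cauchy–Schwarz inequality gives $\mathbb E_{\mathcal G}|\langle R^U,R^V\rangle|\le C\Delta_n$. Next,

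$$\langle R^U,v\rangle=\sum_ib_iv_i-\sum_{i<j}w_{ij}v_iu_j-\sum_{i>j}w_{ij}v_iu_j-\sum_iw_{ii}v_iu_i.$$

Given $\mathcal G$, the pairs $(u_i,v_i)$ are independent and centered. Within each of the first three sums the terms are thus orthogonal, because a product of two distinct terms contains some index only once. By (A.4), each of these sums has conditional second moment at most $C\Delta_n$. The last sum has conditional absolute mean at most $Cn/k$. As $\Delta_n\ge1$, we get $\mathbb E_{\mathcal G}|\langle R^U,v\rangle|\le C\Delta_n$.

The term $\langle u,R^V\rangle$ is symmetric. By Markov's inequality, the error exceeds $L\Delta_n$ in absolute value with probability at most $C/L+\mathbb P(E_n^c)$. □

**Proof of Theorem 3.1.**

By (H7), $\Delta_n=o(\sqrt n)$. Applying Lemma A.2 to each entry of the two factors in (2.4) gives

$$\frac1n\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T=\frac1n\sum_i\delta_i\eta_i\eta_i^T+o_P(1),\qquad \frac1{\sqrt n}\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde Z_i=\frac1{\sqrt n}\sum_i\delta_i\eta_i\epsilon_i+o_P(1).$$

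The first expression tends to $\mathbf\Sigma$ in probability by the law of large numbers. The vectors $\delta_i\eta_i\epsilon_i$ are i.i.d., centered by (A.3), and have covariance $\mathbf B$. The central limit theorem and Slutsky's lemma finish the proof. □

The rest of the Appendix concerns only Theorem 3.2. We use two classical facts [20].

- *Sauer's lemma:* a class of VC dimension $\nu$ cuts out at most $(n+1)^\nu$ subsets of $n$ points.
- *Bernstein's inequality:* a sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp\{-t^2/(2\sigma^2+2bt/3)\}$.

By (H2), $2^{-2\upsilon}\le\phi(r/2)/\phi(r)\le2^{-\upsilon/2}$ for small $r$. Iteration and monotonicity give

$$cr^{2\upsilon}\le\phi(r)\le Cr^{\upsilon/2}\qquad\text{for small }r. \tag{A.5}$$

**Lemma A.3.** *Assume (2.1) and (H1)–(H8). If $U$ is $Z$ or a coordinate of $\mathbf X$, then*

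$$\sup_k\ \sup_{x\in\mathcal S}\Big|\sum_jW_j(x)U_j-f_U(x)\Big|=O_{a.co.}(\rho_n).$$

*Proof.* On $E_n$, the difference equals $\sum_jW_j(x)u_j+O(h^\alpha)$. We reduce the supremum to polynomially many points and then take a union bound.

*Step 1: a partition of $\mathcal S$.* Fix $k$ and put $r=h/n$. Since $\phi(h)\ge1/n$, (A.5) gives $h\ge n^{-C}$. By (A.1) and (A.5), there is an $r$-net with at most $n^C$ points. Assign to each $x$ a net point $z(x)$ within distance $r$, and let

$$I(x)=\{i:d(\xi_i,x)\le H(x)/2\}.$$

Put $x$ and $x'$ in the same class if $z(x)=z(x')$ and, when $K(1/2)>0$, also $I(x)=I(x')$. We claim that a.co., for all $k$, there are at most $n^C$ classes. This is immediate in case (a), and follows from Sauer's lemma in case (b).

In case (c), note that $H$ is 1-Lipschitz. For $z=z(x)$, the sets $I(x)$ and $I(z)$ can therefore differ only at indices with $|d(\xi_i,z)-H(z)/2|\le2r$. Divide $(0,h_0]$ into $n$ equal intervals. A given interval contains at least $\ell=\lceil\log n\rceil$ of the distances $d(\xi_i,z)$ with probability at most

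$$\binom n\ell(C/n)^\ell\le C^\ell/\ell!,$$

which decays faster than every power of $n$. So a.co. this happens for no interval, no net point and no $k$. On $E_n$, the range $[H(z)/2-2r,\,H(z)/2+2r]$ is covered by two of the intervals. Hence $I(x)$ takes at most $2^{2\ell}$ values for each $z$, and the claim follows.

*Step 2: variation within a class.* Let $x,x'$ be in the same class. Only the fewer than $2k$ indices in $I(x)\cup I(x')$ matter. Passing from $x$ to $x'$ changes $d(\xi_i,\cdot)$, $H$ and $\varrho_i$ by $O(h/n)$. On $E_n$, the bounded quantities $a_i$ and $\varrho_i/h$ thus change by $O(1/n)$. Here we use that either $K$ is Lipschitz on $[0,\infty)$ or $I(x)=I(x')$.

Consequently $D/(k^2h^2)$, and the numerators in (2.2) divided by $kh^2$, are bounded and change by $O(1/n)$. Since $D/(k^2h^2)\ge c$, each weight changes by $O(1/(kn))$, and

$$\sum_j|W_j(x)-W_j(x')|\le C/n. \tag{A.6}$$

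*Step 3: the union bound.* Let $u_j'=u_j\mathbb 1\{|u_j|\le n^{1/8}\}$. By (H1) and (H8), $\mathbb E_{\mathcal G}|u_j|^{24}\le C$. Therefore

$$\mathbb P(u_j\ne u_j'\text{ for some }j)\le Cn^{-2},\qquad |\mathbb E_{\mathcal G}u_j'|\le Cn^{-23/8}.$$

Take $t=L\sqrt{\log n/k}$ with $L$ fixed. Since $k\ge\sqrt n$, we have $n^{1/8}t\to0$. On $E_n$, Bernstein's inequality gives, for each $x$,

$$\mathbb P_{\mathcal G}\Big(\Big|\sum_jW_j(x)(u_j'-\mathbb E_{\mathcal G}u_j')\Big|>t\Big)\le2\exp\Big(-\frac{ckt^2}{1+n^{1/8}t}\Big)\le2n^{-cL^2/2}.$$

The classes are fixed given $\mathcal G$. Apply this bound to one point of each class, for every $k$, with $L$ so large that the total is $O(n^{-2})$. By (A.6), passing to the other points of a class costs at most $Cn^{-7/8}$. Both this and the truncation bias are $O(\rho_n)$. □

**Proof of Theorem 3.2.**

By Lemma A.3, a.co. and uniformly in $i$ and $k$,

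$$\delta_i\widetilde{\mathbf X}_i=\delta_i\eta_i+O(\rho_n),\qquad \delta_i\widetilde Z_i=\delta_i\epsilon_i+O(\rho_n).$$

The variables $\delta\eta\eta^T$, $\delta\eta\epsilon$ and $\delta\epsilon^2$ have moments of all orders. Apply the truncation and Bernstein bound of Step 3 to their centered versions, unconditionally and with weights $1/n$. Their sample means are then a.co. within $O(\sqrt{\log n/n})=O(\rho_n)$ of their expectations. The Cauchy–Schwarz inequality now gives, a.co. and uniformly in $k$,

$$\frac1n\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T=\mathbf\Sigma+O(\rho_n),\qquad \frac1n\sum_i\delta_i\widetilde{\mathbf X}_i\widetilde Z_i=O(\rho_n).$$

Since $\rho_n\to0$, (2.4) yields $\sup_k\|\widehat\beta-\beta\|=O_{a.co.}(\rho_n)$. Next,

$$\widehat m(x)-m(x)=\Big(\sum_jW_j(x)Z_j-m(x)\Big)-\Big(\sum_jW_j(x)\mathbf X_j\Big)^T(\widehat\beta-\beta).$$

The function $m_1$ is bounded on $\mathcal S$ by (A.1) and (H5). Lemma A.3 therefore shows that both terms are $O_{a.co.}(\rho_n)$, uniformly in $x$ and $k$.

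Finally, a ball of radius $r_n$ that meets $\mathcal S$ lies in a ball of radius $2r_n$ centered in $\mathcal S$. By (H1), (H2) and (A.5), a cover by $d_n$ such balls satisfies

$$1\le C_2\,d_n\,\phi(2r_n)\le C\,d_n(\log n/n)^{\upsilon/2}.$$

Hence $\log n=O(\log d_n)$. □
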